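# Which Loss Learns a Proximal Operator? Existence, Uniqueness and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play methods target the intended variational problem when their denoiser is the proximal operator of the log-prior, that is, the maximum a posteriori (MAP) denoiser. Proximal matching learns this operator from samples, but only in the limit of a sequence of losses. Since the mode of a distribution is not elicitable, no single loss has been expected to do the job. We show that one does: an explicit Monge–Ampère loss has the MAP denoiser as its unique minimizer for every $C^2$ prior, however nonconvex. Our main theorem is a converse. Up to a weight and an irrelevant additive term, this is the *only* local loss with that property, with no assumption on its regularity or on the number of derivatives it uses. Moreover, no nontrivial loss that is continuous in the denoiser has the property, local or not. Finally, we determine the statistical cost of the problem in high dimension. Around every regular log-concave prior on $\mathbb R^n$, the number of samples needed has exponent $\mathrm{KL}(\text{law of the MAP output}\,\|\,\text{prior})$, and this divergence is always at least a constant times $n$. The new loss attains this exponent, and no method improves on it.

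## 1 Introduction

Variational methods for inverse problems combine a data-fidelity term with a regularizer, ideally the negative logarithm of the density $p$ of the signals of interest. Splitting algorithms access the regularizer only through its proximal operator, which for $-\log p$ is the MAP denoiser under Gaussian noise. Plug-and-play methods (Venkatakrishnan et al., 2013) put a learned denoiser in its place. Standard training, however, produces the posterior mean, whose regularizer is in general not $-\log p$ (Gribonval, 2011).

Fang et al. (2024) addressed this in two steps. Their learned proximal networks (LPNs) are proximal operators by construction. Their *proximal matching* loss, which has a bandwidth $\gamma$, recovers the MAP denoiser in the limit $\gamma\searrow0$. They relate the need for a limit to the fact that no loss elicits the mode of a density (Heinrich, 2014), and later work has kept the limit (Fang et al., 2025; Savir et al., 2026; Zhang et al., 2026). This leaves three questions open. *Is there a single loss whose minimizer is the true proximal operator? If so, what freedom is there in designing it? And how much data does learning this operator take?* Related work is reviewed in Appendix A.

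This paper answers all three. Section 3 gives an exact loss, which evaluates an LPN by one inversion and one Jacobian determinant. Section 4 contains the main result: a structure theorem for all losses minimized by the MAP denoiser, and a complete classification of the local ones. Section 5 gives a finite-sample guarantee for nonconvex priors, and a matching lower bound for log-concave priors in high dimension that applies to every learning method.

## 2 Background

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. A *prior* is a bounded continuous probability density $p$. We write $X\sim p$ and $Y=X+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $X$, and $p_Y$ for the density of $Y$. A general noise level $\sigma$ reduces to this case by rescaling.

**Proximal maps.** The proximal operators of possibly nonconvex functions are the selections of subdifferentials of convex functions (Gribonval & Nikolova, 2020). We therefore call $f=\nabla\psi$ a *proximal map* whenever $\psi:\mathbb R^n\to\mathbb R$ is convex, and we identify maps that agree almost everywhere (a.e.). If $u=\psi^*$ is the convex conjugate, then $f=\operatorname{prox}_{R_f}$ for the regularizer
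$$R_f=u-\tfrac12|\cdot|^2,$$
which $f$ determines up to a constant. An LPN is the case where $\psi$ is a softplus input convex network (Amos et al., 2017) plus $\frac\alpha2|\cdot|^2$ with $\alpha>0$. It is a diffeomorphism, with inverse $\nabla u$.

**MAP denoisers.** For a prior $p$, put
$$M_p(y)=\max_x\,p(x)\varphi(y-x)=\varphi(y)e^{\psi_p(y)},\qquad \psi_p(y)=\max_x\big\{\langle x,y\rangle-\tfrac12|x|^2+\log p(x)\big\}.$$
We call the maximizers the *MAP points* of $p$ at $y$. They are subgradients of the convex function $\psi_p$, so for a.e. $y$ there is exactly one. This defines the MAP denoiser $f_p=\nabla\psi_p=\operatorname{prox}_{-\log p}$.

When $-\log p$ is nonconvex, $f_p$ can jump. The *gap* of $p$, written $\operatorname{gap}(p)$, is the set of points that are not a MAP point at any $y$.

**Proximal matching.** Fang et al. (2024, proof of Theorem 3.2) show that, for compactly supported priors, the proximal matching risk of $f$ tends to
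$$1-\int p(f(y))\,\varphi(y-f(y))\,dy \tag{2.1}$$
as $\gamma\searrow0$. As written, this involves values of the unknown density and is not an average over data.

## 3 An Exact Loss for Proximal Operators

A change of variables turns (2.1) into an average over data. Given a proximal map $f$, let $D_f$ be the set of interior points of $\operatorname{dom}u$ at which $u$ is twice differentiable in the sense of Alexandrov. By Alexandrov's theorem, $\operatorname{dom}u\setminus D_f$ is a null set. For a Borel weight $w:\mathbb R^n\to[0,\infty)$, define
$$k^w_f(x)=w(\nabla u(x))\;\varphi(\nabla u(x)-x)\;\det\nabla^2u(x)\quad\text{for }x\in D_f,$$
and $k_f^w=0$ elsewhere. We call $-k_f^w(x)$ the **Monge–Ampère loss**. For an LPN,
$$k^w_f(x)=\frac{w(y)\,\varphi(y-x)}{\det Df(y)},\qquad y=f^{-1}(x),$$
and computing $y$ is a strongly convex problem.

**Theorem 3.1 (Exact learning).** *Let $p$ be a prior and let $w>0$ satisfy $\int wM_p<\infty$. Put $\mathcal L(f)=-\mathbb E\,k_f^w(X)$.*

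*(a) If $p\in C^2$, then $f_p$ is the unique minimizer of $\mathcal L$ among all proximal maps.*

*(b) For any $p$, the infimum of $\mathcal L$ over LPNs equals its infimum over all proximal maps, namely $-\int wM_p$. Every minimizing sequence converges to $f_p$ locally in measure.*

The proof is in Appendix B.1. Three remarks are in order.

First, an integrable weight is always admissible, and $w=1$ is admissible when $p$ has compact support or Gaussian tails.

Second, the theorem is consistent with the inelicitability of the mode. A sample almost never hits a single proposed mode. The posterior modes for all $y$ together, however, fill a set of positive volume.

Third, the loss is a fully nonlinear form of score matching. At noise level $\sigma$, with $w=1$ and $R_f=\sigma^2V$, it is a constant multiple of
$$-e^{-\sigma^2|\nabla V|^2/2}\det(I+\sigma^2\nabla^2V)=-1+\sigma^2\big(\tfrac12|\nabla V|^2-\Delta V\big)+O(\sigma^4).$$
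The term of order $\sigma^2$ is the loss of Hyvärinen (2005).

## 4 Which Losses Learn the Proximal Operator?

For the converse, we test a loss only on very well-behaved priors. Let $\mathcal P$ be the set of positive $C^\infty$ functions that equal a constant multiple of $\varphi$ outside some compact set. We do not normalize them, since scaling $p$ does not change $f_p$. Let $\mathcal M=\{f_p:p\in\mathcal P\}$.

**Definition 4.1.** A *loss* assigns to each $f\in\mathcal M$ a function $\ell(f,\cdot)$ that is integrable against $\varphi$.

- It is *proper* if $\int p\,\ell(f_p,\cdot)\le\int p\,\ell(f,\cdot)$ for all $p\in\mathcal P$ and $f\in\mathcal M$.
- It is *local* if $\ell(f,\cdot)=\ell(g,\cdot)$ a.e. on every open set on which $R_f-R_g$ is constant.
- It is *trivial* if $\ell(f,\cdot)$ does not depend on $f$, up to null sets.

Any noise injected during training is averaged into $\ell$. Locality says that the loss at a data point uses the regularizer only near that point. It includes every function of $x$ and the derivatives of $R_f$ at $x$. We assume no continuity, or even measurability, in $f$.

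**Theorem 4.1 (Characterization of proper losses).**

*(a) Every proper loss has the form $\ell(f,x)=\bar\ell(x)-k_f(x)$, where $\bar\ell$ does not depend on $f$, $k_f\ge0$ a.e., and $k_{f_p}=0$ a.e. on $\operatorname{gap}(p)$ for every $p\in\mathcal P$.*

*(b) Let $\ell$ be proper. Suppose there is one continuous $f\in\mathcal M$ such that $\ell(f_j,\cdot)\to\ell(f,\cdot)$ a.e. whenever $f_j\in\mathcal M$ and $f_j\to f$ uniformly. Then $\ell$ is trivial.*

*(c) A loss is proper and local if and only if there are a function $\bar\ell$ and a locally integrable weight $w\ge0$ such that*
$$\ell(f,x)=\bar\ell(x)-k_f^w(x)\qquad\text{for every }f\in\mathcal M\text{ and a.e. }x.$$

The proof is in Appendices B.2 and B.3.

Part (a) says that a proper loss gives no credit for near misses. A data point in the gap receives the worst possible score, however close it is to an output of the denoiser.

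Part (b) rules out the usual way of training denoisers. Any loss $\mathbb E_\xi\,d(f(x+\xi),x)$, with $d$ continuous and of polynomial growth, satisfies its hypothesis. So does any such criterion applied to several noisy copies of $x$. No redesign of $d$ can therefore remove the limit from proximal matching.

Part (c) shows that the determinant and the Gaussian factor are both forced. The only freedom is how much weight to give each noisy observation $y$. Other local losses, such as score matching applied to $R_f$, miss the MAP denoiser of some smooth prior.

Locality cannot be dropped from (c). If the weight is allowed to depend on $f=\nabla\psi$ through $w_f=\varphi e^\psi/\|\varphi e^\psi\|_2$, then $-k_f^{w_f}$ is proper, by Lemma B.1 and the Cauchy–Schwarz inequality.

## 5 Learning from Finitely Many Samples

### 5.1 A guarantee for nonconvex priors

Let $p\in C^2$ be a prior, and let $w\ge0$ satisfy $0<J:=\int wM_p<\infty$. Let $\nu$ be the probability measure with density $wM_p/J$, and let $Q$ be the law of $f_p(y)$ for $y\sim\nu$. We measure the error of a denoiser by the fraction of posterior density it loses:
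$$\operatorname{err}(f)=\int\Big(1-\frac{p(f(y)\mid y)}{p(f_p(y)\mid y)}\Big)\,d\nu(y).$$

Given independent samples $x_1,\dots,x_N$ from $p$, let $S(f)$ be the sum of the values $k_f^w(x_i)$ with the $m$ largest left out. The *trimmed estimator* $\hat f$ maximizes $S$ over a class $\mathcal F$.

**Theorem 5.1 (Finite-sample guarantee).** *Let $\mathcal F$ be a finite class of proximal maps containing $f_p$. Let $\varepsilon,\delta\in(0,1)$ and $m=\lceil6\varepsilon^{-2}\log(3|\mathcal F|/\delta)\rceil$. Suppose $T\ge1$ satisfies $Q(dQ/dp>T)\le\varepsilon$. If $N\ge mT/\varepsilon$, then $\operatorname{err}(\hat f)\le4\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix B.4. There is no bandwidth, and no bound on the derivatives of $p$ appears. The prior and the dimension enter only through $T$, which measures how rare the outputs of the MAP denoiser are among the data.

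### 5.2 The threshold in high dimension

That dependence cannot be avoided. Fix $\lambda,\beta,L>0$. Call a prior $p=e^{-V}$ *regular* if $V\in C^2$ and
$$\lambda I\preceq\nabla^2V\preceq\beta I,\qquad\|\nabla^2V(x)-\nabla^2V(x')\|_F\le L|x-x'|.$$
Examples are Gaussians with well-conditioned covariance, and potentials $\frac\lambda2|x|^2+\sum_i\rho((Ax)_i)$ with $\|A\|$ bounded and $\rho$ convex with bounded second and third derivatives. Define
$$\kappa(p)=\mathrm{KL}\big(\text{law of }f_p(Y)\,\big\|\,p\big).$$
Let $\mathcal N_\eta(p)$ be the set of priors proportional to $pe^{-b}$, where $b\in C^2$, $|b|\le\eta n$ and $\|\nabla^2b\|\le\eta$.

**Theorem 5.2 (Sharp sample threshold).** *There are constants $c,C,\eta_0>0$, depending only on $\lambda,\beta,L$, such that the following holds for $0<\eta\le\eta_0$, for $n\ge n_0(\eta,\lambda,\beta,L)$, and for every regular prior $p$ on $\mathbb R^n$.*

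*(a) MAP outputs are atypical: $\displaystyle\kappa(p)\ge\frac{\lambda^2\,n}{8(1+2\lambda)(1+\beta)^2}$.*

*(b) Let the data come from any $\tilde p\in\mathcal N_\eta(p)$, and let $\mathcal F$ be a finite class of proximal maps containing $f_{\tilde p}$. Suppose*
$$N\ge e^{\kappa(p)+C\sqrt\eta\,n}\log(3|\mathcal F|/\delta).$$
*Then, with probability at least $1-\delta$, the trimmed estimator with $w=p_Y/M_p$ and $\varepsilon=e^{-5\eta n}$ satisfies*
$$\mathbb P_{Y\sim\tilde p_Y}\big(|\hat f(Y)-f_{\tilde p}(Y)|>1\big)\le11e^{-\eta n}.$$

*(c) There is a prior $\tilde p\in\mathcal N_\eta(p)$ with the following property. If*
$$1\le N\le e^{\kappa(p)-C\sqrt\eta\,n},$$
*then for every estimator $\hat f$ there is $q\in\{p,\tilde p\}$ with*
$$\mathbb P_q\big(|\hat f(Y)-f_q(Y)|\ge c\,\eta^2\sqrt n\big)\ge\tfrac13 .$$
*Here the probability is over the sample and an independent $Y\sim q_Y$.*

The proof is in Appendix B.5. Above the threshold, the total error over all $n$ coordinates is at most the noise level of one coordinate. Below it, the root mean square error per coordinate is bounded away from zero, even for a learner told that the prior is one of two known log-concave densities.

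The weight in (b) depends on the center $p$ of the neighborhood and not on the unknown $\tilde p$. For Gaussian $p$ it is constant. If the covariance has eigenvalues $s_i$, then at noise level $\sigma$,
$$\kappa(p)=\frac12\sum_i\Big[\log\Big(1+\frac{\sigma^2}{s_i}\Big)-\frac{\sigma^2}{s_i+\sigma^2}\Big],$$
which is about $0.097\,n$ when every $s_i=\sigma^2$.

## 6 Conclusion

The proximal operator of the log-prior is the minimizer of a single explicit loss, and among local losses only its weight can be changed. The same loss attains the optimal sample exponent around regular priors. That exponent grows linearly with the dimension, because the MAP denoiser is determined by the prior in regions that the data rarely visit. A guarantee with polynomially many samples must therefore rest on structural assumptions that tie those regions to the typical ones.

These results concern objectives and sample sizes. We have not analyzed the optimization of the loss over network weights or tested it experimentally.

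## Appendix A: Related Works

**Learning MAP denoisers.** The closest work is Fang et al. (2024). Formula (2.1) is theirs, and Theorem 3.1 combines it with a change of variables familiar from optimal transport (McCann, 1997) and convex potential flows (Huang et al., 2021). A different approach builds the MAP denoiser from posterior-mean denoisers (Bigdeli et al., 2019). Pesme et al. (2025) prove convergence rates for such a scheme, given a log-concave prior and exact scores. Theorem 5.2(c) applies to this approach once the scores are learned from data. It is consistent with the experiments of Vert et al. (2026), in which the scheme succeeds with exact scores and fails with learned ones.

**Losses for the mode.** Heinrich (2014) proved that the mode is not elicitable. Dearborn & Frongillo (2020) and Heinrich-Mertsching & Fissler (2022) strengthened this. Those results concern the mode of one distribution, whereas we elicit a whole map. Burger & Lucka (2014) and Pereyra (2019) show that MAP estimates in log-concave models are Bayes estimators for Bregman losses. Their losses are built from the prior, so they cannot be used to learn it.

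**Local scoring rules.** Bernardo (1979) characterized the logarithmic score among smooth proper scores that use only the value of the density. When derivatives are allowed, the class becomes large (Parry et al., 2012; Ehm & Gneiting, 2012). Those two papers treat smooth scores of finite order on the line. Theorem 4.1(c) concerns a different target and has no restriction on dimension, order or regularity. Comparing two optimality inequalities along a fine partition, as we do below, is a standard device in this subject (see Savage, 1971).

**Exponential sample sizes.** A threshold at $e^{\mathrm{KL}}$ was proved for importance sampling by Chatterjee & Diaconis (2018), and it suggested the form of Theorem 5.2. Trimming is a classical tool for heavy-tailed averages (see Lugosi & Mendelson, 2021).

## Appendix B: Proofs

We use the following fact several times (Rockafellar, 1970, Theorem 24.5). Suppose finite convex functions $\psi_j$ converge pointwise to $\psi$. Then their subgradients converge to $\nabla\psi(y)$ at each point $y$ where $\psi$ is differentiable, and the convergence is locally uniform if $\psi\in C^1$.

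### B.1 Proof of Theorem 3.1

Call $f$ *nonsingular* if preimages of null sets under $f$ are null.

**Lemma B.1.** *For a proximal map $f$ and a Borel function $h\ge0$,*
$$\int h\,k^w_f\,dx\le\int w(y)\,\varphi(y-f(y))\,h(f(y))\,dy,$$
*with equality if $f$ is nonsingular. LPNs are nonsingular, and so is $f_p$ when $p\in C^2$.*

*Proof.* The set $D_f$ is a countable union of measurable sets on which $\nabla u$ is Lipschitz. The area formula (Federer, 1969, 3.1.8 and 3.2.5) therefore gives, for $G\ge0$,
$$\int_{D_f}G\,\det\nabla^2u\,dx=\int\sum_{x\in D_f:\ \nabla u(x)=y}G(x)\,dy .$$
Recall that $y\in\partial u(x)$ if and only if $x\in\partial\psi(y)$. So when $\psi$ is differentiable at $y$, the sum equals $G(f(y))\mathbf 1\{f(y)\in D_f\}$. Taking $G(x)=h(x)w(\nabla u(x))\varphi(\nabla u(x)-x)$ gives the inequality. Since $f$ takes values in $\operatorname{dom}u$, the indicator is $1$ a.e. when $f$ is nonsingular.

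An LPN is a diffeomorphism, hence nonsingular. If $p\in C^2$ and $x$ is a MAP point at $y$, then $p(x)>0$ and $y=x-\nabla\log p(x)$. This map is $C^1$ on $\{p>0\}$, so it sends null sets to null sets. ∎

*Proof of the theorem.* Lemma B.1 with $h=p$ gives
$$\mathcal L(f)+\int wM_p\ \ge\ \int w(y)\big[M_p(y)-p(f(y))\varphi(y-f(y))\big]dy\ \ge\ 0. \tag{B.1}$$
The first inequality is an equality for nonsingular $f$. The second is an equality exactly when $f=f_p$ a.e. This proves (a).

Softplus input convex networks approximate every convex function uniformly on compact sets (Huang et al., 2021). Letting $\alpha\to0$ as well, we obtain LPNs $f_j$ with $f_j\to f_p$ a.e. By dominated convergence, $\mathcal L(f_j)\to-\int wM_p$.

Now let $f_j$ be any minimizing sequence. By (B.1), every subsequence has a further subsequence along which $p(f_j(y))\varphi(y-f_j(y))\to M_p(y)>0$ for a.e. $y$. For such $y$, the points $f_j(y)$ stay bounded, and their cluster points are MAP points. Hence $f_j\to f_p$ a.e. along this subsequence, which proves (b). ∎

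### B.2 Proof of Theorem 4.1(a) and (b)

For $p\in\mathcal P$, a point $x$ can be a MAP point only at $y=x-\nabla\log p(x)$. It follows that $\operatorname{gap}(p)$ is open. We need three further facts.

**Lemma B.2.**

*(i) Lowering a prior on its gap changes none of its MAP points.*

*(ii) Let $K$ be a compact subset of an open ball $U$, and let $a>0$. There is $a'>0$ such that every $q\in\mathcal P$ with $q\ge a$ on $\partial U$ and $q\le a'$ on $K$ has $K\subset\operatorname{gap}(q)$.*

*(iii) For $p\in\mathcal P$, the function $\psi_p$ is strongly convex, and $\psi_p-\frac14|y|^2$ is constant outside a ball. One ball serves for all $q\in\mathcal P$ that satisfy $q\le2p$ and equal $p$ outside a fixed compact set.*

*Proof.* Part (i) is immediate.

For (ii), let $x\in K$ and $y\in\mathbb R^n$. Choose $z\in\partial U$ with $\langle z-x,y\rangle\ge0$. Then
$$\frac{q(z)\varphi(y-z)}{q(x)\varphi(y-x)}\ge\frac a{a'}\,e^{-|z|^2/2},$$
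which exceeds $1$ for small $a'$.

For (iii), suppose the prior is a multiple of $\varphi$ on $\{|x|>r\}$, and let $|y|>2r$. The maximum of $p(x)\varphi(y-x)$ over $|x|>r$ is attained at $y/2$ and is a constant times $e^{-|y|^2/4}$. The maximum over $|x|\le r$ is $O(e^{-(|y|-r)^2/2})$. The first dominates for large $|y|$, uniformly over the stated family.

Finally, $\frac12|x|^2-\log p$ has Hessian at most $aI$ for some $a$, so its conjugate $\psi_p$ is $a^{-1}$-strongly convex. ∎

Let $\ell$ be proper, and write $\ell(f)$ for the function $\ell(f,\cdot)$.

**Step 1: On gaps, the loss does not depend on the denoiser.** Let $p,q\in\mathcal P$, and let $K$ be a closed ball in $\operatorname{gap}(p)\cap\operatorname{gap}(q)$. Choose an open ball $U\supset K$ whose closure lies in both gaps. By Lemma B.2(i) and (ii), we may lower $p$ and $q$ inside $U$, without changing $f_p$ or $f_q$, so that $K$ lies in the gap of $p_t=(1-t)p+tq$ for every $t\in[0,1]$.

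Put $\ell_t=\ell(f_{p_t})$. Let $\chi$ be smooth and supported in $K$, with $0\le\chi<\min(p,q)$. Then $p_t-\chi$ lies in $\mathcal P$ and has the same denoiser as $p_t$. Properness gives
$$\int(p_t-\chi)(\ell_s-\ell_t)\ge0,\qquad\int p_s(\ell_t-\ell_s)\ge0 .$$
Add these inequalities, and then exchange $s$ and $t$. The result is
$$\Big|\int\chi(\ell_s-\ell_t)\Big|\le(s-t)\int(p-q)(\ell_s-\ell_t).$$
Take $t=i/j$ and $s=(i+1)/j$, and sum over $0\le i<j$. The right side telescopes:
$$\Big|\int\chi(\ell_1-\ell_0)\Big|\le\frac1j\int(p-q)(\ell_1-\ell_0).$$
Letting $j\to\infty$ and varying $\chi$ and $K$, we get $\ell(f_p)=\ell(f_q)$ a.e. on $\operatorname{gap}(p)\cap\operatorname{gap}(q)$.

By Lemma B.2(ii), every ball lies in the gap of some member of $\mathcal P$. The common values therefore define a locally integrable function $\bar\ell$ on $\mathbb R^n$. Put $k_f=\bar\ell-\ell(f)$. Then $k_{f_p}=0$ a.e. on $\operatorname{gap}(p)$.

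**Step 2: Nonnegativity.** Fix $p\in\mathcal P$ and a closed ball $K$. We perturb $p$ slightly so that its gap covers most of $K$.

The Bayes risk $H(q)=\int q\,\ell(f_q)=\min_f\int q\,\ell(f)$ is finite, concave and superadditive on $\mathcal P$. Fix $q\in\mathcal P$ with $K\subset\operatorname{gap}(q)$, scaled so that $q\le p/2$. For any smooth $\rho$ supported in $K$ with $0\le\rho\le\frac12$,
$$H(p-\rho q)\ge H(p-q)+H((1-\rho)q)=H(p-q)+\int(1-\rho)q\,\ell(f_q).$$
The right side is bounded below uniformly in $\rho$. By concavity, $p_\varepsilon=p-\varepsilon\rho q$ satisfies
$$H(p_\varepsilon)\ge H(p)-C\varepsilon\qquad(0<\varepsilon<1), \tag{B.2}$$
with $C$ independent of $\varepsilon$ and $\rho$.

Given $\varepsilon$, take a finite net $\mathcal Z$ in $K$. Choose $\rho$ equal to $0$ on $\mathcal Z$ and equal to $\frac12$ on an open set $O_\varepsilon\subset K$ with $|K\setminus O_\varepsilon|\le\varepsilon$. We claim that $O_\varepsilon\subset\operatorname{gap}(p_\varepsilon)$ if the net is fine enough.

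On $O_\varepsilon$ we have $p_\varepsilon=r$, where $r=p-\varepsilon q/2$ does not depend on the net. A point $x\in O_\varepsilon$ can be a MAP point only at $y=x-\nabla\log r(x)$, which lies in a compact set independent of the net. Since $p>r$ on $K$, uniform continuity shows that the net point $z$ nearest to $x$ satisfies
$$p_\varepsilon(z)\varphi(y-z)=p(z)\varphi(y-z)>r(x)\varphi(y-x).$$
This proves the claim.

Let $\chi\in C_c^\infty(O_\varepsilon)$ with $0\le\chi\le p/2$. Then $p_\varepsilon-\chi\in\mathcal P$ has the same denoiser as $p_\varepsilon$, and the loss of that denoiser equals $\bar\ell$ a.e. on $O_\varepsilon$. Hence
$$H(p_\varepsilon)-\int\chi\bar\ell=H(p_\varepsilon-\chi)\le\int(p_\varepsilon-\chi)\ell(f_p)\le H(p)+C'\varepsilon-\int\chi\,\ell(f_p),$$
where $C'=\int q\,|\ell(f_p)|$. Combining this with (B.2) and taking the supremum over $\chi$ gives
$$\frac12\int_{O_\varepsilon}p\,\big(\ell(f_p)-\bar\ell\big)_+\le(C+C')\varepsilon .$$
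Letting $\varepsilon\to0$ shows that $k_{f_p}\ge0$ a.e. on $K$. This proves (a).

**Step 3: Continuous losses.** Let $f=f_p$ be as in (b), and apply Step 2 with $\varepsilon=2^{-j}$. The potentials $\psi_{p_\varepsilon}$ converge uniformly to $\psi_p$. Their gradients therefore converge locally uniformly, and by Lemma B.2(iii) uniformly.

By the Borel–Cantelli lemma, a.e. $x\in K$ lies in $O_\varepsilon$ for all large $j$, so $\ell(f_{p_\varepsilon},x)=\bar\ell(x)$ eventually. The continuity hypothesis gives $k_f=0$ a.e. on $K$, and $K$ was arbitrary.

For any $g\in\mathcal M$, properness at $p$ now gives $\int p\,k_g\le0$. Since $k_g\ge0$ and $p>0$, we get $k_g=0$ a.e. ∎

### B.3 Proof of Theorem 4.1(c)

Let $\ell$ be proper and local. The plan is to attach a weight to each smooth denoiser, show that all these weights coincide, and then pass to general denoisers.

Let $\mathcal S$ be the set of $C^\infty$ functions $\psi$ such that $\nabla^2\psi\succ0$ and $\psi-\frac14|y|^2$ is constant outside a compact set. For $\psi\in\mathcal S$, the map $f=\nabla\psi$ is a diffeomorphism. The function $p^\psi=\exp(\frac12|x|^2-\psi^*)$ lies in $\mathcal P$ and has potential $\psi$, so $f\in\mathcal M$. Define
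$$w_\psi(y)=\frac{k_f(f(y))\,\det\nabla^2\psi(y)}{\varphi(y-f(y))}.$$
This function is nonnegative and locally integrable, and $k_f=k_f^{w_\psi}$. For a bounded Borel set $E$, a change of variables gives
$$\int_{f(E)}p^\psi k_f\,dx=\int_E\varphi\,e^{\psi}\,w_\psi\,dy. \tag{B.3}$$

If two potentials differ by a constant on an open set $E$, their conjugates differ by a constant on the image of $E$ under their common gradient. When one potential lies in $\mathcal S$, this image is open, and locality applies on it.

**Lemma B.3 (Gluing).** *Let $\psi_1,\psi_2\in\mathcal S$, let $\zeta=\psi_2-\psi_1$, and let $\zeta_\infty$ be the value of $\zeta$ outside a compact set. If $t<\zeta_\infty$ is a regular value of $\zeta$, then, with $M_1=\varphi e^{\psi_1}$,*
$$\int_{\{\zeta<t\}}M_1w_{\psi_1}=\int_{\{\zeta<t\}}M_1w_{\psi_2}.$$

*Proof.* Write $f_i=\nabla\psi_i$ and $p_i=p^{\psi_i}$. Put $r_t=\max(p_1,e^{-t}p_2)$, which has potential $\max(\psi_1,\psi_2-t)$. Call its denoiser $g_t$. The MAP points of $r_t$ at $y$ are $f_1(y)$ if $\zeta(y)\le t$, and $f_2(y)$ if $\zeta(y)\ge t$. As $y$ varies they form a closed set, so $\operatorname{gap}(r_t)$ is open.

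The function $r_t$ is smooth away from the ridge $\{p_1=e^{-t}p_2\}$. The ridge is compact, because $p_2=e^{\zeta_\infty}p_1$ outside a compact set. It also lies in the gap. Indeed, a ridge point that is a MAP point of $r_t$ at $y$ would be a MAP point of both $p_1$ and $p_2$ there, with $\zeta(y)=t$. Then $\nabla\zeta(y)=f_2(y)-f_1(y)=0$, contradicting regularity of $t$.

We can therefore smooth $r_t$ from below in a compact neighborhood of the ridge contained in the gap. This gives members of $\mathcal P$ that have the same MAP points as $r_t$ and converge to it uniformly. Hence $g_t\in\mathcal M$, and properness passes to the limit:
$$\int r_t\,(k_{g_t}-k_g)\ge0\qquad\text{for all }g\in\mathcal M. \tag{B.4}$$

Let $A_t=f_1(\{\zeta<t\})$ and $B_t=f_2(\{\zeta>t\})$. On $A_t$ we have $p_1>e^{-t}p_2$, and on $B_t$ the reverse inequality holds, so these sets are disjoint. Their complement consists of the gap and the images of the null set $\{\zeta=t\}$ under $f_1$ and $f_2$. Locality and part (a) give
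$$k_{g_t}=k_{f_1}\mathbf 1_{A_t}+k_{f_2}\mathbf 1_{B_t}\quad\text{a.e.}$$

Now take regular values $s<s'<\zeta_\infty$ and let $E=\{s<\zeta<s'\}$, a bounded set. Then
$$k_{g_{s'}}-k_{g_s}=k_{f_1}\mathbf 1_{f_1(E)}-k_{f_2}\mathbf 1_{f_2(E)}\quad\text{a.e.}$$
Apply (B.4) to $r_{s'}$ with $g=g_s$. We have $r_{s'}=p_1$ on $f_1(E)$, $r_{s'}\ge e^{-s'}p_2$ everywhere, and $k_{f_2}\ge0$. By (B.3),
$$\int_EM_1w_{\psi_1}\ge\int_Ee^{\zeta-s'}M_1w_{\psi_2}\ge e^{-(s'-s)}\int_EM_1w_{\psi_2}.$$
Next apply (B.4) to $r_s$ with $g=g_{s'}$. We have $r_s=e^{-s}p_2$ on $f_2(E)$, $r_s\ge p_1$ everywhere, and $k_{f_1}\ge0$. Hence
$$\int_EM_1w_{\psi_1}\le\int_Ee^{\zeta-s}M_1w_{\psi_2}\le e^{s'-s}\int_EM_1w_{\psi_2}.$$
By Sard's theorem, the interval $[\min\zeta-1,\,t]$ has partitions by regular values with arbitrarily small mesh. Summing both inequalities over such a partition, and letting the mesh tend to zero, proves the lemma. ∎

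**Step 4: All weights coincide.** Let $\psi_1,\psi_2\in\mathcal S$, let $\Omega=B(y_0,r)$ be an open ball, and let $\varepsilon>0$. Put $A=\sup|\psi_2-\psi_1|<\infty$, and choose $a>0$ with $\nabla^2\psi_2\succeq aI$.

We add to $\psi_2$ a steep wall around $\Omega$. Choose a smooth, nondecreasing and eventually constant function $h$ with
$$h=0\text{ on }[0,r],\qquad h(r+\varepsilon)\ge2A+1,\qquad h''\ge-a/2 .$$
To obtain one, let $h'$ rise quickly and then decay slowly to zero. The Hessian of $h(|y-y_0|)$ has eigenvalues $h''$ and $h'/|y-y_0|\ge0$. Therefore $\tilde\psi=\psi_2+h(|\cdot-y_0|)$ lies in $\mathcal S$.

The difference $\zeta=\tilde\psi-\psi_1$ is at most $A$ on $\Omega$, and at least $A+1$ outside $B(y_0,r+\varepsilon)$. Pick a regular value $t\in(A,A+1)$. By locality, $w_{\tilde\psi}=w_{\psi_2}$ a.e. on $\Omega$. Nonnegativity of the weights and Lemma B.3 give
$$\int_\Omega M_1w_{\psi_2}\le\int_{\{\zeta<t\}}M_1w_{\tilde\psi}=\int_{\{\zeta<t\}}M_1w_{\psi_1}\le\int_{B(y_0,r+\varepsilon)}M_1w_{\psi_1}.$$
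Let $\varepsilon\to0$. Since the ball was arbitrary, $w_{\psi_2}\le w_{\psi_1}$ a.e., and by symmetry the two are equal. Call the common weight $w$. We have shown that $k_{\nabla\psi}=k^w_{\nabla\psi}$ a.e. for every $\psi\in\mathcal S$.

**Step 5: General denoisers.** Fix $p\in\mathcal P$ and $h\in C_c^\infty$, and let $r=p+sh$ with $|s|$ small. Let $\psi_{r,j}$ be the convolution of $\psi_r$ with a radial mollifier of width $1/j$. By Lemma B.2(iii), $\psi_{r,j}\in\mathcal S$. By Jensen's inequality $\psi_{r,j}\ge\psi_r$, and hence $q_j:=p^{\psi_{r,j}}\ge r$.

Choose a closed ball $B\supset\operatorname{supp}h$, centered at the origin, such that all these potentials have the form $\frac14|y|^2+\text{const}$ outside $2B$. Their conjugates then have the form $|x|^2+\text{const}$ outside $B$. So their losses agree outside $B$, and each of their denoisers satisfies $f^{-1}(B)=2B$ up to a null set.

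Nonnegativity, properness at $q_j$, and (B.3) give
$$\int_Br\,k_{f_p}\le\int_Bq_j\,k_{f_p}\le\int_Bq_j\,k_{\nabla\psi_{r,j}}=\int_{2B}w\,\varphi\,e^{\psi_{r,j}}\ \longrightarrow\ \int_{2B}wM_r .$$
On the other hand, $f_j=\nabla\psi_{p,j}$ converges to $f_p$ a.e. Properness at $p$ gives
$$\int_Bp\,k_{f_p}\ge\int_Bp\,k^w_{f_j}=\int_{2B}w(y)\,\varphi(y-f_j(y))\,p(f_j(y))\,dy\ \longrightarrow\ \int_{2B}wM_p .$$
Subtracting,
$$s\int h\,k_{f_p}\le\int_{2B}w\,(M_{p+sh}-M_p).$$

We have $|M_{p+sh}-M_p|\le|s|\,\|h\|_\infty$. Wherever the MAP point is unique, the envelope theorem shows that $s\mapsto M_{p+sh}(y)$ has derivative $h(f_p(y))\varphi(y-f_p(y))$ at zero. Divide by $s$ and let $s\to0$ from each side. By dominated convergence and Lemma B.1,
$$\int h\,k_{f_p}=\int w(y)\,\varphi(y-f_p(y))\,h(f_p(y))\,dy=\int h\,k^w_{f_p}.$$
Since $h$ was arbitrary, $k_{f_p}=k_{f_p}^w$ a.e.

**The converse.** A loss of the form $\bar\ell-k_f^w$ is local by its formula. Given $p\in\mathcal P$ and $f\in\mathcal M$, choose $B$ as in Step 5 for $f$ and $f_p$. Both maps are nonsingular, so Lemma B.1 gives
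$$\int p\,\big(\ell(f)-\ell(f_p)\big)=\int_{2B}w(y)\big[M_p(y)-p(f(y))\varphi(y-f(y))\big]dy\ge0.\qquad∎$$

### B.4 Proof of Theorem 5.1

Write $k_f=k^w_f$ and $\mu_f=\mathbb E\,k_f(X)$. Lemma B.1 gives
$$\mu_f\le J\,(1-\operatorname{err}(f)),\qquad dQ/dp=k_{f_p}/J .$$
We use one consequence of Bernstein's inequality. For $N$ i.i.d. variables in $[0,a]$ with mean at most $J$, the sum exceeds its mean by $\varepsilon NJ$ with probability at most $\exp(-\varepsilon^2NJ/(3a))$. The same bound holds for the lower tail.

*Upper deviations.* Fix $f\in\mathcal F$ and put $a=2NJ/m$. By Markov's inequality, the expected number of $i$ with $k_f(x_i)>a$ is at most $m/2$. By Chernoff's bound, this number is at most $m$ except with probability $e^{-m/6}$. In that case $S(f)\le\sum_i\min(k_f(x_i),a)$. Hence, except with probability $2e^{-\varepsilon^2m/6}$,
$$S(f)\le N(\mu_f+\varepsilon J).$$

*Lower deviation.* We always have $S(f_p)\ge\sum_i\min(k_{f_p}(x_i),TJ)-mTJ$. Each term of the sum has mean at least $J\,Q(dQ/dp\le T)\ge(1-\varepsilon)J$. Also $mTJ\le\varepsilon NJ$. Hence, except with probability $e^{-\varepsilon^2N/(3T)}\le e^{-\varepsilon^2m/6}$,
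$$S(f_p)\ge(1-3\varepsilon)NJ.$$

By the choice of $m$, all these bounds hold together with probability at least $1-\delta$. Since $S(\hat f)\ge S(f_p)$, we obtain $\mu_{\hat f}\ge(1-4\varepsilon)J$, and so $\operatorname{err}(\hat f)\le4\varepsilon$. ∎

### B.5 Proof of Theorem 5.2

Constants depend only on $\lambda,\beta,L$, and we take $\eta_0\le\min(1,\lambda/2)$. Translate so that $V$ is minimized at $0$. Write $f=f_p$ and $\kappa=\kappa(p)$, and let $Q$ be the law of $f(Y)$.

The map $f$ is $1$-Lipschitz and fixes $0$. Its inverse $g=\mathrm{id}+\nabla V$ is $(1+\beta)$-Lipschitz. Integration by parts gives $\mathbb E\langle X,\nabla V(X)\rangle=n$, so $s:=\mathbb E|X|^2\le n/\lambda$.

**Part (a).** We have $\mathbb E|g(X)|^2\ge s+2n$, whereas $\mathbb E|Y|^2=s+n$. Since $g$ maps $Q$ to the law of $Y$, the quadratic Wasserstein distance satisfies
$$(1+\beta)\,W_2(Q,p)\ge\sqrt{s+2n}-\sqrt{s+n}\ge\frac n{2\sqrt{s+2n}}\ge\frac12\sqrt{\frac{\lambda n}{1+2\lambda}}.$$
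Talagrand's inequality for $\lambda$-strongly log-concave measures (Otto & Villani, 2000) states that $\kappa\ge\frac\lambda2W_2(Q,p)^2$. This gives (a).

**Concentration of the density ratio.** Write $p_Y=e^{-W}$. Then $\nabla^2W(y)=I-\operatorname{Cov}(X\mid Y=y)$, so the Brascamp–Lieb inequality gives $\frac\lambda{1+\lambda}I\preceq\nabla^2W\preceq I$. This has two consequences.

- Every $1$-Lipschitz function of $Y$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$ (Ledoux, 2001).
- Since $\mathbb E\nabla W(Y)=0$, we have $|\nabla W(y)|\le|y|+C\sqrt n$.

The logarithm of $dQ/dp$ is
$$\Lambda(x)=-W(g(x))+\log\det(I+\nabla^2V(x))+V(x).$$
For $A,A'\succeq I$ we have $|\log\det A-\log\det A'|\le\sqrt n\,\|A-A'\|_F$. Hence $\Lambda$, and each of its three terms, satisfies
$$|\Lambda(x)-\Lambda(x')|\le C(\sqrt n+|x|+|x'|)\,|x-x'|. \tag{B.5}$$

Choose $C_0$ with $\mathbb P(|Y|>C_0\sqrt n)\le e^{-n}$, and let $\Pi$ be the projection onto the ball of that radius. By (B.5), $\Lambda\circ f\circ\Pi$ is $C\sqrt n$-Lipschitz. By (B.5) and Cauchy–Schwarz, its mean differs from $\mathbb E\Lambda(f(Y))=\kappa$ by $O(ne^{-n/2})$. So for fixed $\tau\in(0,1]$ and large $n$,
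$$\mathbb P\big(|\Lambda(f(Y))-\kappa|>\tau n\ \text{ or }\ |Y|>C_0\sqrt n\big)\le3e^{-c_0\tau^2n}. \tag{B.6}$$

**Part (b).** Let $\tilde p\propto pe^{-b}$ lie in $\mathcal N_\eta(p)$, and put $\tilde f=f_{\tilde p}=(g+\nabla b)^{-1}$. Taylor's formula along the direction of $\nabla b$ gives $|\nabla b|^2/(2\eta)\le2\eta n$, that is, $|\nabla b|\le2\eta\sqrt n$. Since $\tilde f(y)=f\big(y-\nabla b(\tilde f(y))\big)$, it follows that $|\tilde f-f|\le2\eta\sqrt n$.

Let $\tilde\nu$ and $\tilde Q$ be the measures of Section 5.1 for the prior $\tilde p$ and the weight $w=p_Y/M_p$. Because $|b|\le\eta n$, each of the ratios $\tilde\nu/p_Y$, $\tilde p/p$ and $\tilde p_Y/p_Y$ lies in $[e^{-2\eta n},e^{2\eta n}]$. At $x=\tilde f(y)$,
$$\log\frac{d\tilde Q}{d\tilde p}(x)=\log\frac{\tilde\nu(y)\det(I+\nabla^2V(x)+\nabla^2b(x))}{\tilde p(x)}\le-W(y)+\log\det(I+\nabla^2V(x))+V(x)+5\eta n .$$
By (B.5), the right side is at most $\Lambda(f(y))+C_1\eta n$ when $|y|\le C_0\sqrt n$.

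Take $\tau=\sqrt{8\eta/c_0}$, which is at most $1$ for small $\eta_0$, and put $T=e^{\kappa+\tau n+C_1\eta n}$. By (B.6), for large $n$,
$$\tilde Q(d\tilde Q/d\tilde p>T)\le3e^{2\eta n}e^{-8\eta n}\le e^{-5\eta n}=\varepsilon.$$
Moreover $mT/\varepsilon\le e^{\kappa+C\sqrt\eta\,n}\log(3|\mathcal F|/\delta)$. Theorem 5.1 therefore gives $\operatorname{err}(\hat f)\le4\varepsilon$ with probability at least $1-\delta$.

The posterior under $\tilde p$ is $1$-strongly log-concave, so its density at $z$ is at most $e^{-|z-\tilde f(y)|^2/2}$ times its maximum. Hence
$$\tilde\nu\big(|\hat f-\tilde f|>1\big)\le\frac{4\varepsilon}{1-e^{-1/2}}\le11\varepsilon.$$
Since $\tilde p_Y\le e^{4\eta n}\tilde\nu$, part (b) follows.

**Part (c).** We change the prior only where the MAP outputs lie. Put $c_1=1/(2(1+\beta))$ and
$$A=\{x:\ \Lambda(x)\ge\kappa-\sqrt\eta\,n,\quad c_1\sqrt n\le|x|\le C_0\sqrt n\}.$$
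By Anderson's inequality, $\mathbb P(|Y|\le\sqrt n/2)\le\mathbb P(|\xi|\le\sqrt n/2)=o(1)$. Also $|Y|/(1+\beta)\le|f(Y)|\le|Y|$. Together with (B.6), these facts give $\mathbb P(f(Y)\in A)=1-o(1)$.

Let $r=\sqrt{\eta n}$, and let $A^+$ be the closed $r$-neighborhood of $A$. By (B.5), $\Lambda\ge\kappa-C_2\sqrt\eta\,n$ on $A^+$. Thus
$$p(A^+)=\int_{A^+}e^{-\Lambda}\,dQ\le e^{-\kappa+C_2\sqrt\eta\,n}. \tag{B.7}$$

We need a cutoff whose bounds do not depend on the dimension. By Lasry & Lions (1986), a bounded $1$-Lipschitz function is within $a$ of a $1$-Lipschitz function whose gradient is $O(1/a)$-Lipschitz, with an absolute implied constant. Apply this to $\min(\operatorname{dist}(\cdot,A),r)$ with $a=r/10$, mollify slightly, and compose with a smooth step from $1$ to $0$ on $[r/4,3r/4]$. The result is a smooth $\chi:\mathbb R^n\to[0,1]$ with
$$\chi=1\text{ near }A,\qquad\chi=0\text{ off }A^+,\qquad|\nabla\chi|\le C/r,\qquad\|\nabla^2\chi\|\le C/r^2 .$$

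Put $b(x)=c_2\eta^2\chi(x)|x|^2$. Since $|x|\le(C_0+1)\sqrt n$ on $A^+$, we have $0\le b\le Cc_2\eta^2n$ and $\|\nabla^2b\|\le Cc_2\eta$. So for small $c_2$, the prior $\tilde p\propto pe^{-b}$ lies in $\mathcal N_\eta(p)$.

The two denoisers are far apart. If $x=f(y)\in A$, the $(2+\beta)$-Lipschitz map $g+\nabla b$ sends $x$ to $y+2c_2\eta^2x$ and sends $\tilde f(y)$ to $y$. Hence
$$|f(y)-\tilde f(y)|\ge2D,\qquad D=\frac{c_1c_2\,\eta^2\sqrt n}{2+\beta}.$$

The two priors are close. Since $b\ge0$ and $b=0$ off $A^+$, we have $\tilde p\ge p$ off $A^+$, and so $\mathrm{TV}(p,\tilde p)\le p(A^+)$. The two laws of $(x_1,\dots,x_N,Y)$ are therefore within $(N+1)\,p(A^+)$ in total variation. By (B.7), this is $o(1)$ when $1\le N\le e^{\kappa-(C_2+1)\sqrt\eta\,n}$.

Finally, the events $|\hat f(Y)-f(Y)|<D$ and $|\hat f(Y)-\tilde f(Y)|<D$ cannot both occur when $f(Y)\in A$. The probability of the first under $p$ and that of the second under $\tilde p$ thus sum to at most $1+o(1)$. For large $n$, one of them is at most $2/3$, which proves (c). ∎
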